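# The parity machine with positive margin does not jam like hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parity machine is expected to jam like hard spheres, isostatically and with gap exponent γ ≈ 0.41269, at every value of its margin. We ask whether the sign of the margin matters, and prove that it does. At negative margin every jammed state is exactly isostatic. At positive margin, the machine with two hidden units has γ ≤ 1/3 at its SAT/UNSAT threshold, so it lies outside the hard-sphere class. For any number of hidden units, typical jammed states of the positive-margin Edwards ensembles are hypostatic and have γ = 0, and their mean force distribution has no pseudogap. These ensembles come arbitrarily close to the threshold. The proofs use no replica ansatz.

---

A system of continuous variables jams when its constraints can no longer be tightened. For hard spheres in high dimension, the jammed configurations are isostatic. Their small gaps and weak forces follow power laws with exponents γ ≈ 0.41269 and θ ≈ 0.42311 [1].

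The spherical perceptron shares this behavior when its margin is negative, while at positive margin it is convex and hypostatic [2,3]. The negative-margin theory has recently gained rigorous support. An identity between the exponents was derived from the scaling equations in [4], and limiting gap and force laws at margin −1 were obtained in [5].

Franz, Hwang and Urbani [6] extended the theory to networks with a hidden layer. They found that the multidimensional Parisi equations admit the hard-sphere scaling solution. For the parity machine, replica symmetry is broken along the whole jamming line [7], and they concluded that jamming is isostatic and critical for all parameters. Hypostatic jamming is known, from simulations or replica calculations, in deep networks, for non-spherical particles and in other optimization problems [8–10]. The parity machine has been counted on the other side.

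There is a reason to look again. At positive margin, the allowed region of the parity machine is a union of disjoint *convex* sets. The choice of a set for each pattern is a glassy problem, but once it is made, what remains is convex. Which of these two features decides how the machine jams? We show that the convexity is strong enough to remove the hard-sphere exponents. We know of no earlier rigorous bound on the jamming exponents of a multilayer machine. Complete proofs are in the Supplementary Material (SM).

***Definition.*** The machine has $K\ge2$ hidden units with disjoint receptive fields of size $n=N/K$. There are $M$ patterns, with $M/N\to\alpha>0$. Pattern $\mu$ consists of independent standard Gaussian vectors $\xi^\mu_1,\dots,\xi^\mu_K\in\mathbb R^n$, and its label is absorbed into them. For unit vectors $w_1,\dots,w_K$, set

$$h_i^\mu(w)=\xi_i^\mu\cdot w_i,\qquad F_\mu(w)=\prod_{i=1}^K h_i^\mu(w),\qquad \sigma(w)=\min_\mu F_\mu(w).$$

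A *jammed state* is a local maximum of the margin $\sigma(w)$. The SAT/UNSAT threshold is $\sigma_*=\max_w\sigma(w)$. A *contact* is a pattern with $F_\mu=\sigma$, and $z$ is the number of contacts divided by $N$.

For $\sigma>0$ we measure gaps by $g_\mu=\log(F_\mu/\sigma)$. Near zero this is proportional to the gap $F_\mu-\sigma$ of [6]. The forces $f_\mu$ are the Lagrange multipliers, normalized in Eq. (S1) to have mean of order one. Put

$$G(t)=\frac1N\#\{\mu:0<g_\mu\le t\},\qquad \Phi(t)=\frac1N\#\{\mu:0<f_\mu\le t\}.$$

The hard-sphere class has $z=1$, $G(t)\sim t^{1-\gamma}$ and $\Phi(t)\sim t^{1+\theta}$, where $N\to\infty$ is taken before $t\to0$.

***Results.*** The first result concerns the threshold itself.

**Theorem 1.** *Let $K=2$, and fix $\alpha,\sigma_0>0$. There are $C,t_0>0$ such that, for each $t\in(0,t_0)$, the following holds with probability at least $1-e^{-c_tN}$ for some $c_t>0$ and all large $N$. Every jammed state with margin $\sigma\ge\max(\sigma_0,\sigma_*-t^{4/3})$ satisfies*

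$$G(t)\le C\,\big(t\log(1/t)\big)^{2/3}.$$

Thus $\gamma\le1/3$ wherever the jamming line has positive margin, and the hard-sphere law $t^{0.587\ldots}$ is impossible there. The theorem covers all near-optimal states. It therefore also applies to the replica order of limits, in which the threshold is approached from the SAT side after $N\to\infty$ (SM, Sec. IV).

The second result assumes that the threshold is positive:

$$\text{there is }\sigma_0>0\text{ such that }\ \mathbb P(\sigma_*\ge\sigma_0)\to1.\tag{P}$$

For $0<\beta<\infty$, the *Edwards ensemble* [11] draws a jammed state of positive margin with probability proportional to

$$e^{-\beta E},\qquad E=\tfrac12NK\,\sigma^{-2/K}.$$

With high probability the sampled margin is within $O(1/\beta)$ of $\sigma_*$. Probabilities below include both the patterns and the draw.

**Theorem 2.** *Let $K\ge2$ and $0<\beta<\infty$, and assume (P). There are $c,C,t_0>0$ such that, for each $t\in(0,t_0)$:*

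1. *The states are hypostatic: $\displaystyle\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P(z\ge1-\varepsilon)=0$.*
2. *The gap exponent is zero: $\mathbb P\big(ct\le G(t)\le Ct\big)\to1$.*
3. *The forces have no pseudogap: $\liminf_{N\to\infty}\mathbb E\,\Phi(t)\ge ct$.*

Edwards sampling was already observed to remove the force pseudogap in lattice packings [12]. Here it also reveals a loss of isostaticity, which cannot happen at negative margin.

**Proposition 3.** *(a) Almost surely, every jammed state of negative margin has exactly $N-K+1$ contacts.*

*(b) Condition (P) holds whenever*

$$\alpha<\alpha_K:=\inf_{0<\vartheta<\pi/2}\frac{-\log\cos\vartheta}{\log\big(1+(2\vartheta/\pi)^K\big)} .$$

*Moreover, $\alpha_K\ge\pi^2/8>1$ and $\alpha_K\to\infty$ as $K\to\infty$.*

Part (a) is the usual stability count, and part (b) is a second-moment calculation. Part (b) shows that Theorem 2 applies when there are more patterns than weights. The replica estimate of the capacity for $K=2$ is about 4 [7], so (P) is expected to hold at the value $\alpha=3$ simulated in [6].

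***Analytical approach.*** We split the solutions according to their internal representation, as in [13]. At positive margin each representation is a convex cell containing exactly one jammed state.

Suppose that a near-optimal state has too many small gaps. Opening them slightly leaves the state unchanged and produces a much more probable set of patterns. This is a contradiction unless that set of patterns has many near-optimal states. We show that the number of states within $H$ of the optimum has mean at most $\exp(CN\sqrt{H\log(1/H)})$, up to a constant factor. Opening $\varepsilon N$ gaps by $t$ improves the other cells by at most $H\approx t\sqrt\varepsilon$. Hence $\varepsilon\lesssim(t\sqrt\varepsilon)^{1/2}$ up to logarithms, which is Theorem 1.

For hypostaticity we add one pattern, as in the cavity method [14]. An isostatic state is too rigid to change the fields of the new pattern at bounded cost. The new pattern would then almost never become a contact, which is incompatible with $z=1$.

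***Conclusions.*** At positive margin, the two-unit parity machine is outside the hard-sphere class, contrary to the expectation of [6]. This does not contradict the scaling solution found there. It shows that this solution is not the one realized at the threshold.

The simulations in [6] use a local algorithm, and the margin at which it stops is not reported. If that margin is negative, Proposition 3(a) explains the observed isostaticity. We make no claim about any particular algorithm.

We expect $z<1$ and $\gamma=0$ at the threshold for every $K$, but we have not proved this. At the threshold we prove only $\gamma\le1/3$ for $K=2$, and the constants in Theorem 2 depend on $\beta$.

---

# Supplementary Material

Constants $c,C$ may change from line to line. They may depend on $K,\alpha,\beta$ and on a fixed radius $\Lambda$, but not on $N$ or $t$.

## I. Basic formalism

Let $X_i$ be the matrix with rows $\xi_i^\mu$, and write $X=(X_1,\dots,X_K)$. We use $\|X\|=\max_i\|X_i\|_{\rm op}$ and the Frobenius norm $\|X\|_F$.

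Extend the fields linearly to all $x=(x_1,\dots,x_K)\in\mathbb R^N$, and put

$$\mathcal R=\Big\{h\in\mathbb R^K:\prod_ih_i\ge1\Big\},\qquad \mathcal C=\{x:h^\mu(x)\in\mathcal R\text{ for all }\mu\}.$$

The signs $s_i^\mu$ of the fields split $\mathcal C$ into $2^{(K-1)M}$ cells $\mathcal C_s$, some of them empty. Each cell is closed and convex, because it is defined by $g_\mu(x)\ge0$ for the concave functions $g_\mu(x)=\sum_i\log(s_i^\mu h_i^\mu(x))$.

Let $x^s$ be the point of $\mathcal C_s$ nearest the origin. Put $r_s=|x^s|$, with $r_s=\infty$ for an empty cell, and let

$$r_*=\min_sr_s,\qquad E_s=Nr_s^2/2.$$

The blocks of $x$ can be rescaled by any positive factors with product one. Hence $|x_i^s|=r_s/\sqrt K$ for every $i$.

A weight vector of margin $\sigma>0$ gives the point $\sigma^{-1/K}w\in\mathcal C$, of squared norm $K\sigma^{-2/K}$. Conversely, normalizing the blocks of $x\in\mathcal C$ gives margin at least $(K/|x|^2)^{K/2}$. So the jammed states of positive margin are exactly the normalized points $x^s$, one for each nonempty cell. Their gaps are $g_\mu(x^s)$, and their Edwards energy is $E_s$. By convexity, deleting patterns that are not contacts does not change $x^s$.

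Slater's condition holds by dilation, so there are multipliers with

$$Nx^s=\sum_\mu f_\mu\nabla g_\mu(x^s),\qquad f_\mu\ge0,\qquad f_\mu g_\mu(x^s)=0.\tag{S1}$$

These are the forces; if they are not unique, take those of least norm. They satisfy $\sum_\mu f_\mu=Nr_s^2/K$. For $x\in\mathcal C_s$,

$$\frac N2|x|^2-E_s=\frac N2|x-x^s|^2+\sum_\mu f_\mu\,\nabla g_\mu(x^s)\cdot(x-x^s).\tag{S2}$$

At every contact, concavity gives $\nabla g_\mu(x^s)\cdot(x-x^s)\ge g_\mu(x)\ge0$.

Let $\mathcal G$ be the set of data such that $\|X\|\le C_0\sqrt N$ and $|X_i^Tu|\ge c_0\sqrt N|u|$ for all $i$ and all $u$ with at most $2\kappa N$ nonzero entries. For suitable $C_0,c_0,\kappa>0$, the standard Gaussian singular-value bounds and a union bound give $\mathbb P(\mathcal G)\ge1-e^{-cN}$.

If $\|X\|\le4C_0\sqrt N$, then $r_*\ge c$. Indeed, $KM\le\sum_\mu|h^\mu(x)|^2\le CN|x|^2$ on $\mathcal C$.

The next lemma repairs small violations. It uses the idea of Kashin representations [15].

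**Lemma 1.** *Let $X\in\mathcal G$ and $|x|\le\Lambda$. Suppose that $y^\mu\in\mathcal R$ and $\sum_\mu|y^\mu-h^\mu(x)|^2\le\eta^2N$, with $\eta\le c$. Then there is $\tilde x$ with $|\tilde x|\le|x|+C\eta$ and $h_i^\mu(\tilde x)/y_i^\mu\ge1$ for all $i,\mu$.*

*Proof.* Choose a constant $L$ so that $B=\{\mu:|y^\mu|>L\}$ has at most $\kappa N$ elements. Outside $B$ we have $|y_i^\mu|\ge L^{1-K}$.

For $u\in\mathbb R^M$, let $T$ consist of $B$ and the indices of the $\lfloor\kappa N\rfloor$ largest entries of $u$ in absolute value outside $B$. Then

$$|u_{T^c}|\le C\|u_{B^c}\|_1/\sqrt N,\qquad c_0\sqrt N|u_T|\le|X_i^Tu|+C_0\sqrt N|u_{T^c}|.$$

It follows that $\sqrt N|u|\le C(|X_i^Tu|+\|u_{B^c}\|_1)$. This is an inequality between support functions. It says that every vector of norm at most $\sqrt N$ equals $X_iv+e$, where $|v|\le C$, $\|e\|_\infty\le C$ and $e$ vanishes on $B$.

Apply this to write $y_i-X_ix_i=X_iv_i+e_i$, with $|v_i|,\|e_i\|_\infty\le C\eta$ and $e_i=0$ on $B$. Then $\tilde x=(x+v)/(1-C\eta L^{K-1})$ has the required properties. ∎

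Take $x=x^s(Y)$, and take for $y$ its fields in another data set $Y$. For $X\in\mathcal G$ and every $Y$, this gives

$$\min(r_s(X),\Lambda)\le r_s(Y)+C\|X-Y\|_F/\sqrt N.\tag{S3}$$

The cases $r_s(Y)>\Lambda$ and $\|X-Y\|_F>c\sqrt N$ are trivial after enlarging $C$.

## II. Resampling the small gaps

Fix $t\le1/4$, $d>0$ and $1\le k\le M$. Let $U_s$ be the event that the state $s$ has exactly $k$ gaps in $(0,2t]$, of which at least $(1/2+d)k$ lie in $(0,t]$.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $p_s,p_s'\ge0$ be measurable functions of the data. Suppose that $p_s(X)=0$ unless $X\in\mathcal G$ and $r_s(X)\le\Lambda$. Suppose also that $p_s(X)\le p'_s(Y)$ whenever $r_s(Y)=r_s(X)$ and $\|X-Y\|_F\le C_1t\sqrt k$. Then*

$$\mathbb E\sum_sp_s\mathbf 1_{U_s}\le e^{-2d^2k+Ct\sqrt{kN}}\;\mathbb E\sum_sp_s'.$$

*Proof.* Fix $s$ and a set $A$ of $k$ patterns. Condition on the patterns outside $A$, and let $x$ be the nearest point of the cell defined by those patterns alone.

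Consider the event that $A$ is exactly the set of patterns with gaps in $(0,2t]$. Either it is empty, or it is the event that each $\mu\in A$ has signs $s^\mu$ at $x$ and $0<g_\mu(x)\le2t$. On this event $x^s=x$. We may assume $c\le|x|\le\Lambda$, since otherwise $p_s$ vanishes.

Condition also on the components of $\xi_i^\mu$ orthogonal to $x_i$, for $\mu\in A$. The remaining variables $h_i^\mu(x)$ are independent Gaussians of variance $|x|^2/K$, restricted to the event above. Write, uniquely,

$$|h_i^\mu|=b_i^\mu+u_\mu,\qquad b_i^\mu>0,\qquad \prod_ib_i^\mu=1,\qquad u_\mu>0,$$

and condition on the $b^\mu$. Call the resulting set of data a *fibre*. Changing $u_\mu$ translates $h^\mu$ in a fixed direction, so the conditional density of $u_\mu$ is proportional to the Gaussian density.

We have $g_\mu=\sum_i\log(1+u_\mu/b_i^\mu)\le2t$ and $\min_ib_i^\mu\le1$. Therefore $u_\mu\le4t$, and $dg_\mu/du_\mu$ varies by a factor of at most $e^{2t}$. In particular, the fibre has diameter at most $C_1t\sqrt k$.

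If the fibre meets $\mathcal G$, then $\sum_{\mu\in A}|b^\mu|\le C\sqrt{kN}$. The joint density of the $k$ gaps is then at most $e^{Ct\sqrt{kN}}$ times the uniform density on $(0,2t]^k$. By Hoeffding's inequality, $U_s$ has conditional probability at most $e^{-2d^2k+Ct\sqrt{kN}}$.

On each fibre, $\sup p_s\le\inf p_s'$. Integrate over the fibres. Then sum over $A$, whose events are disjoint, and over $s$. ∎

## III. Counting states near the SAT/UNSAT transition

The proof of the next lemma gives one state a small advantage over its competitors, in the spirit of isolation lemmas [16].

**Lemma 3.** *Let $K=2$. Let $B_s$ be the event that $\|X\|\le2C_0\sqrt N$ and $r_s\le\min(\Lambda,r_*+H)$. For $0<H\le c$,*

$$\sum_s\mathbb P(B_s)\le4\exp\Big(CN\sqrt{H\log(1/H)}\Big).$$

*Proof.* Put $\tau=\sqrt{H\log(1/H)}$ and $\delta=C\sqrt{H/\tau}$. For a vector $x$ with nonzero blocks, let $Q_x$ be the projection that removes from each block its component along $x_i$. Call $s$ *dominant* if $\|X\|\le4C_0\sqrt N$, $r_s\le\Lambda$, and

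$$|Q_{x^s}y|\le\delta\quad\text{for every }y\in\mathcal C\text{ with }|y|\le r_s.$$

*There are few dominant cells.* Let $s_0$ be a dominant cell of largest radius. Every dominant $s$ satisfies $x_i^s=a_ix_i^{s_0}+y_i$ with $|y|\le\delta$. Since $r_s\ge c$ and $\delta$ is small, $|a_i|\ge c$.

For each $\mu$, choose $j=j(\mu)$ with $|h_j^\mu(x^{s_0})|\ge1$. The sign $s_j^\mu$ is that of $a_jh_j^\mu(x^{s_0})$ unless $|h_j^\mu(y)|\ge c$. This exception occurs for at most $C\delta^2N$ patterns.

Because $K=2$, one sign of a pattern determines the other. So $s$ is determined by the signs of $a_1,a_2$ and by the set of patterns at which the sign differs. The number of dominant cells is thus at most

$$4e^{CN\delta^2\log(1/\delta)}\le4e^{C\tau N}.\tag{S4}$$

*A dilation makes a near-optimal cell dominant.* Fix unit vectors $e_1,e_2$ and write $Q=Q_e$. Let $D$ multiply the component of each block along $e_i$ by $1+\tau$, and set $Y=XD$. Then $\mathcal C_s(Y)=D^{-1}\mathcal C_s(X)$, and

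$$|D^{-1}x|^2=(1-\lambda)|x|^2+\lambda|Qx|^2,\qquad\lambda=1-(1+\tau)^{-2}\ge\tau/2.\tag{S5}$$

Suppose that $X\in B_s$ and $|Qx^s|\le\vartheta r_s$, where quantities without an argument refer to $X$. The point $\tilde x=Dx^s(Y)$ minimizes (S5) on $\mathcal C_s(X)$. Since $|\tilde x|\ge r_s$, minimality forces $|Q\tilde x|\le|Qx^s|$. Also $r_s/(1+\tau)\le r_s(Y)\le r_s$. Therefore

$$|Qx^s(Y)|\le(1+\tau)\,\vartheta\,r_s(Y).\tag{S6}$$

Now let $y\in\mathcal C(Y)$ with $|y|\le r_s(Y)$. Applying (S5) to $Dy$ and to $x^s$ gives

$$(1-\lambda)r_*^2+\lambda|Qy|^2\le|y|^2\le(1-\lambda)r_s^2+\lambda\vartheta^2r_s^2.$$

Hence $|Qy|^2\le4\Lambda H/\tau+\vartheta^2\Lambda^2$. By (S6), $\|Q-Q_{x^s(Y)}\|\le C\vartheta$. So $s$ is dominant for $Y$ once $\vartheta$ is small enough.

*The dilation costs little probability.* The map $X\mapsto XD$ has Jacobian at least one. On $B_s$ it increases $\|X\|_F^2$ by at most $C\tau N$.

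Both $B_s$ and dominance are invariant under separate rotations of the two receptive fields. Conditionally on either event, the normalized blocks of $x^s$ are therefore uniform on the product of spheres. Let $v(\vartheta)$ be the uniform measure of $\{w:|Qw|\le\vartheta|w|\}$. The previous step gives

$$\mathbb P(B_s)\,v(\vartheta)\le e^{C\tau N}\,\mathbb P(s\text{ is dominant})\;v\big((1+\tau)\vartheta\big).$$

As $\vartheta\to0$ at fixed $N$, the ratio $v((1+\tau)\vartheta)/v(\vartheta)$ tends to $(1+\tau)^{N-2}$. Sum over $s$ and use (S4). ∎

For $K\ge3$, two fields of a pattern can both be small when a third is large. This is why the count (S4) is restricted to $K=2$.

## IV. Gap distribution at the jamming transition

*Proof of Theorem 1.* Put $\psi(t)=(t\log(1/t))^{2/3}$ and $\Lambda=\sqrt{2/\sigma_0}$. Every state in the theorem satisfies $r_s\le\min(\Lambda,r_*+Ct^{4/3})$. Let $p_s$ be the indicator of this condition together with $X\in\mathcal G$.

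Consider a scale $t'=2^jt\le t_0$ and an integer $k=\varepsilon N$ with $\varepsilon\ge C_2\psi(t')$. The constant $C_2\ge1$ is chosen below. In particular $t^{4/3}\le t'\sqrt\varepsilon$.

By (S3), the hypothesis of Lemma 2 holds at scale $t'$ with $p'_s=\mathbf 1_{B_s}$ and $H=Ct'\sqrt\varepsilon$. Take $d=1/10$. Lemmas 2 and 3 give

$$\mathbb E\sum_sp_s\mathbf 1_{U_s}\le4\exp\Big(N\Big[-\frac\varepsilon{50}+Ct'\sqrt\varepsilon+C\psi(t')^{3/4}\varepsilon^{1/4}\Big]\Big)\le4e^{-\varepsilon N/100},$$

provided $C_2$ is large enough.

Take a union bound over $k$ and the finitely many scales $t'$. With probability at least $1-e^{-c_tN}$, every state in the theorem satisfies

$$G(t')\le\max\big(C_2\psi(t'),\ 0.6\,G(2t')\big)$$

at all these scales. At the largest scale, $G(t')\le M/N\le C\psi(t')$. Moreover, $0.6\,\psi(2t')\le0.6\cdot2^{2/3}\psi(t')<\psi(t')$. Downward induction gives $G(t)\le C\psi(t)$. ∎

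*Approach from the SAT side.* Let $w$ be any weight vector with $\sigma(w)\ge\max(\sigma_0,\sigma_*-\eta)$. The point $x=\sigma(w)^{-1/2}w$ lies in a cell with $r_s\le|x|\le r_*+C\eta$. By (S2), $|x-x^s|^2\le C\eta$. On $\mathcal G$, the fields of $x$ and $x^s$ thus differ by $O(\eta)$ in mean square.

Consequently, any weak limit of the gap distributions of such solutions, taken as $N\to\infty$ and then $\eta\to0$, gives mass at most $C\psi(t)$ to $(0,t)$.

## V. Gap distribution in the Edwards ensemble

From now on $K\ge2$ is arbitrary. Write $Z=\sum_se^{-\beta E_s}$ and $\pi_s=e^{-\beta E_s}/Z$. Call the data *regular* if $X\in\mathcal G$ and $\sigma_*\ge\sigma_0$. By (P), this has probability tending to one. Deleting a pattern preserves regularity.

Choose $\Lambda$ so large that $2^{KM}e^{-\beta N\Lambda^2/2}\le e^{-N}Z$ for regular data. Then the sampled state has $r_s\le\Lambda$ with probability tending to one. Define

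$$\hat Z=\sum_s\exp\big(-\tfrac12\beta N\min(r_s,\Lambda)^2\big).$$

We always have $Z\le\hat Z$, and $\hat Z\le2Z$ for regular data. By (S3),

$$\log\hat Z(Y)\le\log\hat Z(X)+C\sqrt N\,\|X-Y\|_F\qquad(X\in\mathcal G).\tag{S7}$$

*Upper bound in Theorem 2(2).* Let $p_s=\pi_s$ when the data are regular and $r_s\le\Lambda$, and let $p_s=0$ otherwise. By (S7), Lemma 2 applies with $p_s'=2e^{Ct\sqrt{kN}}\pi_s$.

For $k\ge tN$, choose $d$ so that $d^2k$ is a sufficiently large multiple of $t\sqrt{kN}$. The bound in Lemma 2 is then at most $2e^{-t^{3/2}N}$. So, with probability tending to one, either $G(2t)<t$ or

$$G(t)\le\tfrac12G(2t)+Ct^{1/2}G(2t)^{3/4}.$$

In both cases, $a(t)=\max(1,G(t)/t)$ satisfies $a(t)\le(1+Ct^{1/4})\,a(2t)$. Apply this at the scales $2^jt\le1/4$. The product of the factors is bounded, so $G(t)\le Ct$.

*Lower bound in Theorem 2(2).* Let $B$ be the event that the data are regular, $r_s\le\Lambda$, and at most $m$ gaps lie in $(0,t]$.

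Add $m$ fresh patterns. Each has positive fields at $x^s$ and a gap in $(0,t]$ with probability at least $ct$. If all of them do, the extended cell has the same energy, while $Z$ has grown by a factor of at most $2^{(K-1)m}$.

In the enlarged ensemble, consider the event that the last $m$ patterns have gaps in $(0,t]$ and that there are at most $2m$ such gaps in all. Its probability is at least $(c't)^m\,\mathbb P(B)$. By exchangeability, its probability is at most

$$\binom{2m}{m}\Big/\binom{M+m}{m}\le(4m/M)^m.$$

Taking $m=\lfloor c'tM/8\rfloor$ gives $\mathbb P(B)\le2^{-m}$. ∎

## VI. Contacts and forces

### Adding one pattern

Primes refer to the system with the last pattern deleted. For a cell $s$, let $s'$ be its restriction and $x'$ the nearest point of that restricted cell. Put

$$h'=h^M(x'),\qquad \Delta E=E_s-E'_{s'}\ge0,\qquad W=Z/Z'\le2^{K-1}.$$

Then $\pi_s=\pi'_{s'}e^{-\beta\Delta E}/W$. Let $\mathbb P'$ be the law under which $s'$ is drawn from $\pi'$ and the last pattern is an independent Gaussian.

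**Lemma 4.** $\displaystyle\lim_{\omega\to0}\limsup_{N\to\infty}\mathbb P(W<\omega)=0$.

*Proof.* By (S7), the function

$$\Psi(X)=\inf_{Y\in\mathcal G}\big[\log\hat Z(Y)+C\sqrt N\|X-Y\|_F\big]$$

agrees with $\log\hat Z$ on $\mathcal G$. It is $C\sqrt N$-Lipschitz and symmetric in the patterns. Hence $\mathbb E|\nabla_{\xi^M}\Psi|^2\le CN/M\le C$.

Let $\tilde X$ be $X$ with the last pattern resampled, and let $\tilde W$ be the corresponding ratio. The Gaussian Poincaré inequality gives $\mathbb E(\Psi(X)-\Psi(\tilde X))^2\le C$.

The ratio $\tilde W$ is at least the $\pi'$-mass of the states that already satisfy the new pattern. For regular $X'$, this mass lies in $[0,1]$ and has conditional mean at least $2p$, for a constant $p>0$. So $\mathbb P(\tilde W\ge p\mid X)\ge p$ when $X$ is regular. For $\omega<p/2$, it follows that

$$p\,\mathbb P(W<\omega)\le\mathbb P(W<\omega,\ \tilde W\ge p)+o(1)\le\frac{C}{\log^2(p/2\omega)}+o(1).\qquad∎$$

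For every event $B$ determined by $(X,s')$, the formula for $\pi_s$ gives

$$\mathbb P(B)\le\mathbb P(W<\omega)+\frac{2^{K-1}}{\omega}\mathbb P'(B),\qquad \mathbb P(\Delta E>u)\le\mathbb P(W<\omega)+\frac{2^{K-1}}{\omega}e^{-\beta u}.\tag{S8}$$

Call a family of events *negligible* if the limit superior in $N$ of its probability tends to zero with the parameter of the family. By Lemma 4 and (S8), a family determined by $(X,s')$ that is negligible under $\mathbb P'$ is also negligible under $\mathbb P$. The events $\{\Delta E>u\}$ are negligible as $u\to\infty$.

Under $\mathbb P'$, the vector $h'$ is conditionally Gaussian. Its variance lies between two positive constants with probability tending to one. Therefore, under both laws,

$$\{\operatorname{dist}(h',\partial\mathcal R)\le a\}\ \text{ is negligible as }a\to0.\tag{S9}$$

Given $L\ge1$ and $\phi,\delta>0$, call a pattern *firm* if $f_\mu\ge\phi$ and $|h^\mu|\le L$. Call it *weak* if it is not firm and $\operatorname{dist}(h^\mu,\partial\mathcal R)\le\delta$. Firm patterns are contacts.

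**Lemma 5.** *For every $\eta>0$, one can choose $L,\phi,\delta$ so that, for large $N$, the probability of more than $\eta N$ weak patterns is at most $\eta$.*

*Proof.* By exchangeability and Markov's inequality, it suffices to make the probability that the last pattern is weak arbitrarily small. Exchangeability also gives $\mathbb P(|h^M|>L)\le C/L^2+o(1)$.

Write $x=x^s$. The optimality conditions of the two systems give

$$\big(Nx-f_M\nabla g_M(x)\big)\cdot(x'-x)\ge0,\qquad Nx'\cdot(x-x')\ge0.$$

Adding them yields $N|x-x'|\le f_M|\nabla g_M(x)|$.

If $|h^M|\le L$, then $|h_i^M|\ge L^{1-K}$. If also $f_M<\phi$ and $X\in\mathcal G$, it follows that $|h^M-h'|\le C\phi L^{K-1}$. A weak last pattern with $|h^M|\le L$ therefore has

$$\operatorname{dist}(h',\partial\mathcal R)\le\delta+C\phi L^{K-1}.$$

Choose $L$ large, then $\phi$ and $\delta$ small, and use (S9). ∎

### Hypostaticity

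**Lemma 6.** *Fix $0<\varepsilon<1/4$ and $L\ge1$. Put $k=\lceil(1-3\varepsilon)N\rceil$ and $m=\lceil4\varepsilon N\rceil$. There is $c_1>0$ such that the following holds with probability tending to one. Take any $k$ patterns and any coefficients with $L^{-1}\le|a_i^\nu|\le L^K$. The $k\times N$ matrix $S$ with rows $(a_1^\nu\xi_1^\nu,\dots,a_K^\nu\xi_K^\nu)$ has norm greater than $c_1\sqrt N$ on every $m$-dimensional subspace.*

*Proof.* Here $C$ may depend on $L$ and $\varepsilon$, but not on $c_1$. Measure the distance between subspaces by the operator norm of the difference of their projections. The $m$-dimensional subspaces of $\mathbb R^N$ have a $c_1$-net of size at most $(C/c_1)^{m(N-m)}$ [17]. The choices of patterns and coefficients have a $c_1$-net, in the supremum norm, of size at most $(C/c_1)^{CN}$.

On $\mathcal G$, a violation gives a point of these nets with $\|SU\|_F\le Cc_1\sqrt{Nm}$, where $U$ is an orthonormal basis of the subspace. At a fixed net point, $SU$ is a Gaussian vector in $\mathbb R^{km}$ with covariance at least $L^{-2}I$. This event therefore has probability at most $(Cc_1)^{km}$.

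Since $k+m-N\ge\varepsilon N$, the union bound is at most $(Cc_1^{\varepsilon})^{Nm}(C/c_1)^{CN}$. This tends to zero for small $c_1$. ∎

*Proof of Theorem 2(1).* Fix $u$ and a small $\varepsilon$. Choose $L,\phi,\delta$ by Lemma 5 for the reduced system, with $\eta=\varepsilon$. We may discard the events on which the data are not regular, $r_s>\Lambda$, or Lemma 6 fails.

Suppose that the reduced state has at least $k$ firm patterns. Let $S$ have rows $\nabla g_\nu(x')$ for the first $k$ of them. This matrix is of the form in Lemma 6, and it does not depend on the last pattern. If $\Delta E\le u$, then (S2) for the reduced system gives

$$x^s-x'\in T:=\{y:\ |y|^2\le2u/N,\ \|Sy\|_1\le u/\phi\}.$$

We show that the last pattern has small fields on $T$. Let $\Pi$ project onto the right singular directions of $S$ with singular value at most $c_1\sqrt N$, including the kernel. By Lemma 6, its rank is at most $4\varepsilon N$. Let $S^+$ be the pseudoinverse of $S(I-\Pi)$. Then $y=\Pi y+S^+Sy$, and the columns of $S^+$ have norm at most $1/(c_1\sqrt N)$.

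Regard $\xi_i^M$ as a vector in $\mathbb R^N$ supported on block $i$. For $y\in T$,

$$|h_i^M(y)|\le|\Pi\xi_i^M|\sqrt{2u/N}+\frac u\phi\,\|(S^+)^T\xi_i^M\|_\infty.$$

Averaging over the last pattern gives

$$\mathbb E_{\xi^M}\sup_{y\in T}|h^M(y)|\le K\sqrt{8\varepsilon u}+O\big(\sqrt{\log N/N}\big).\tag{S10}$$

Now suppose that $z\ge1-\varepsilon$, that the last pattern is a contact, and that $\Delta E\le u$. By (S2), $\sum_\nu|h^\nu(x^s)-h^\nu(x')|^2\le Cu$. All but a bounded number of the contacts of $x^s$ are thus within $\delta$ of $\partial\mathcal R$ at $x'$. For large $N$, one of the following must hold:

- The reduced state has more than $\varepsilon N$ weak patterns.
- It has at least $k$ firm patterns, and $\sup_T|h^M|>\varepsilon^{1/4}$.
- $\operatorname{dist}(h',\partial\mathcal R)\le\varepsilon^{1/4}$.

Indeed, if the first two fail, there are at least $k$ firm patterns and $|h^M(x^s)-h'|\le\varepsilon^{1/4}$. Since $h^M(x^s)\in\partial\mathcal R$, the third holds.

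Each of these events is determined by $(X,s')$. They are negligible under $\mathbb P'$ as $\varepsilon\to0$, by Lemma 5, (S10) and (S9) respectively. Hence they are negligible under $\mathbb P$.

By exchangeability,

$$\mathbb P(z\ge1-\varepsilon,\ \text{pattern }M\text{ is a contact})\ge(1-\varepsilon)\frac NM\,\mathbb P(z\ge1-\varepsilon).$$

We conclude that

$$\lim_{\varepsilon\to0}\limsup_N\mathbb P(z\ge1-\varepsilon)\le\alpha\limsup_N\mathbb P(\Delta E>u).$$

Let $u\to\infty$. ∎

### Weak forces

*Proof of Theorem 2(3).* Apply Theorem 2(1) and Lemma 5 to the reduced system. There are $\varepsilon,\delta>0$ such that the following holds with $\mathbb P'$-probability at least $1/2$: the reduced data are regular, $|x'|\le\Lambda$, and at most $(1-2\varepsilon)N$ patterns lie within $\delta$ of $\partial\mathcal R$. Condition on such a reduced state. Constants may now depend on $\varepsilon$ and $\delta$.

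Choose $L'$ so that at most $\varepsilon N/(2K)$ patterns have $|h^\nu(x')|>L'$. Let $V$ be the space of vectors $y$ such that:

- $y_i\perp x_i'$ for every $i$;
- $\nabla g_\nu(x')\cdot y=0$ for the patterns within $\delta$ of $\partial\mathcal R$;
- $h^\nu(y)=0$ for the patterns with $|h^\nu(x')|>L'$.

Then $\dim V\ge\varepsilon N$ for large $N$.

With probability at least $ct$, the last pattern has $h_i'\in[1/2,2]$ for all $i$ and a violation $v=-\sum_i\log h_i'\in(0,t]$. Condition on such an $h'$. The projection $\zeta$ of $\nabla g_M(x')$ onto $V$ is then a centered Gaussian, with covariance between $I/4$ and $4I$ on $V$. With conditional probability at least $1/2$, we have $X\in\mathcal G$ and

$$|\zeta|^2\ge\varepsilon N/8,\qquad\sum_{\nu<M}|h^\nu(\zeta)|^4\le CN^3.$$

The last bound follows from Markov's inequality. Put $y=3v\zeta/|\zeta|^2$. Then

$$|y|^2\le Cv^2/N,\qquad\sum_{\nu<M}|h^\nu(y)|^4\le Cv^4/N,\qquad g_M(x'+y)\ge2v-Cv^2\ge v,$$

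provided $t$ is small.

The old fields change by $O(N^{-1/4})$. Patterns farther than $\delta$ from $\partial\mathcal R$ therefore remain allowed, and patterns with fields larger than $L'$ do not move. For every other old pattern, the first-order change of $g_\nu$ vanishes and $|h_i^\nu(x')|\ge L'^{\,1-K}$. So $h^\nu(x'+y)$ is within $C|h^\nu(y)|^2$ of its original component of $\mathcal R$.

Let $s$ extend $s'$ by positive signs. Apply Lemma 1 at $x'+y$ with $\eta=Cv^2/N$, taking $h^M(x'+y)$ as the target for the last pattern. Since $y\perp x'$, we obtain $\tilde x\in\mathcal C_s$ with

$$g_M(\tilde x)\ge v,\qquad \tfrac N2|\tilde x|^2\le E'_{s'}+Cv^2.$$

By (S2), $\Delta E+f_Mv\le Cv^2$. Moreover $f_M>0$, since otherwise $x^s=x'$, and $x'$ violates the last constraint.

Thus $0<f_M\le Ct$ and $\Delta E\le1$, so that $\pi_s\ge2^{1-K}e^{-\beta}\pi'_{s'}$. It follows that $\mathbb P(0<f_M\le Ct)\ge ct$. Exchangeability and a rescaling of $t$ finish the proof. ∎

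## VII. The sign of the margin

*Proof of Proposition 3(a).* Fix a set $I$ of $N-K+2$ patterns. The triples $(X,w,\sigma)$ with $\sigma\ne0$ and $F_\mu(w)=\sigma$ for all $\mu\in I$ form a manifold of dimension $MN-1$. Its projection on $X$ has measure zero. So, almost surely, there are at most $N-K+1$ contacts.

Suppose that a state with $\sigma<0$ has at most $N-K$ contacts. Put $\ell_\mu(v)=\sum_ih_i^\mu(v)/h_i^\mu(w)$. The tangent space at $w$ has dimension $N-K$. It therefore contains $v\ne0$ with $\ell_\mu(v)\le0$ at every contact: annihilate all but one of these forms, then choose the sign of $v$.

Along $w_i(t)=(w_i+tv_i)/|w_i+tv_i|$, every contact satisfies

$$\log|F_\mu(w(t))|\le\log|\sigma|+t\ell_\mu(v)-\tfrac12\sum_i\log(1+t^2|v_i|^2)<\log|\sigma|$$

for small $t>0$. The margin increases, so the state is not jammed. ∎

*Proof of Proposition 3(b).* Let $\mathcal V$ be the uniform measure of $\{w:\sigma(w)\ge\sigma\}$. Let $\chi_\sigma$ be the indicator of $\{\prod_ih_i\ge\sigma\}$ divided by its standard Gaussian mean. Then

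$$\frac{\mathbb E\mathcal V^2}{(\mathbb E\mathcal V)^2}=\mathbb E_q\big(1+c_\sigma(q)\big)^M.$$

Here $q_1,\dots,q_K$ are the overlaps of independent uniform unit vectors, and $c_\sigma(q)$ is the covariance of $\chi_\sigma$ at two Gaussian points with correlations $q_i$. At zero margin, $c_0(q)=\prod_i\rho_i$ with $\rho_i=\frac2\pi\arcsin q_i$.

The function $\chi_\sigma$ is invariant under changing two signs, so it has no Hermite component of degree one. Also $\chi_\sigma\to\chi_0$ in $L^2$ as $\sigma\to0$. Hence $|c_\sigma(q)-c_0(q)|\le o_\sigma(1)\sum_iq_i^2$.

By Hölder's inequality and the definition of $\alpha_K$,

$$\log\Big(1+\prod_i|\rho_i|\Big)\le\frac1K\sum_i\log\big(1+|\rho_i|^K\big)\le-\frac1{2K\alpha_K}\sum_i\log(1-q_i^2).$$

For $\alpha<\alpha_K$ and small $\sigma>0$, there is therefore $\eta>0$ such that

$$\big(1+c_\sigma(q)\big)^M\le\prod_i(1-q_i^2)^{-(1-\eta)n/2}$$

for large $N$. Each $q_i$ has density at most $C\sqrt n\,(1-q_i^2)^{(n-3)/2}$. So the ratio of moments is bounded, and $\mathbb P(\sigma_*\ge\sigma)\ge c$.

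By Gaussian concentration, with probability tending to one, $X$ lies within Frobenius distance $\log N$ of the set $\{\sigma_*\ge\sigma\}$. Then (S3) gives $\sigma_*\ge\sigma-o(1)$, which proves (P).

Finally, $-\log\cos\vartheta\ge\vartheta^2/2$ shows that the ratio defining $\alpha_K$ is at least $\frac{\pi^2}8(\pi/2\vartheta)^{K-2}$. The ratio is also at least $-\log\cos\vartheta/\log2$. The first bound gives $\alpha_K\ge\pi^2/8$. Using the first bound away from $\pi/2$ and the second near $\pi/2$ gives $\alpha_K\to\infty$. ∎
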